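\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Bohemian Schmidt--Spitzer Geometry:\\ A Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bohemian upper Hessenberg Toeplitz matrix, with zero diagonal and subdiagonal $-1$, is described by a symbol $a(z)=-1/z+\sum_{k\ge1}t_kz^k$ whose coefficients come from a finite population. Corless, Labahn, Piponi and Rafiee Sevyeri stated that the Schmidt--Spitzer curves of the truncations of $a$ converge in the Hausdorff metric to a set of piecewise analytic arcs. As stated this is false: when every $t_k$ is $-1$, the limit contains a disk. We give a short proof of a corrected statement for every nonzero bounded sequence. Once the set $K$ of values omitted by $a$ is adjoined, the curves converge, and the limit consists of $K$ and analytic arcs. When $K$ is empty this is the original statement. For finite populations of integers, Gaussian integers or Eisenstein integers, the curves converge to the same limit without adjoining $K$. For any other finite population they do so for all but at most countably many sequences.
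\end{abstract}

\section{Introduction}

A family of matrices is called \textsl{Bohemian} when the entries are restricted to a finite set $P$, the \textsl{population}. The upper Hessenberg Toeplitz families were studied in~\cite{Chan}, and plots of their eigenvalues have fractal edges. To explain those edges, Corless, Labahn, Piponi and Rafiee Sevyeri~\cite{CLPR} turned to the theory of Schmidt and Spitzer~\cite{SS}. In that theory the eigenvalues of large banded Toeplitz matrices accumulate on curves determined by the symbol; see~\cite{BC} for a recent account. The main theorem of~\cite{CLPR}, the last theorem of its Section~4.5, says that these curves converge to a set of analytic arcs as more superdiagonals are filled in.

That theorem cannot be proved at its stated strength, because it has a counterexample with $P=\{-1\}$. The trouble comes entirely from values that the symbol omits. We prove the theorem as stated when no value is omitted, and prove a corrected form in general. The method is to follow the smallest root as a holomorphic function of the eigenvalue parameter. Convergence then takes a few lines, using Montel's theorem and the maximum principle.

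The closest earlier work concerns Faber polynomials, whose derivatives are, up to normalization, characteristic polynomials of Hessenberg Toeplitz matrices. Ullman~\cite{Ullman} classified points of the plane by the number of their preimages of extreme modulus under a Laurent series, and Kuijlaars and Saff~\cite{KS} developed this further. Our limit set, the special role of omitted values, and the local description by arcs all belong to that theory. We reprove what we need. Those papers study zeros of polynomials attached to one fixed series, whereas here the symbol is truncated and its curves move.

Other ideas are borrowed as well. The use of normal families to locate a limit set follows Sokal's proof~\cite{Sokal} of the Beraha--Kahane--Weiss theorem. Excluding branches of equal modulus by a rotation of the symbol goes back to~\cite{SS}. Our treatment of integer populations rests on a theorem of Salem~\cite{Salem45}, extended by Cantor~\cite{Cantor}, and we include the Hankel determinant proof of the case we use.

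\section{Organization of the paper}

Section~\ref{sec:question} fixes notation and recalls the statement in~\cite{CLPR}. Sections~\ref{sec:root} and~\ref{sec:main} contain the whole proof of the corrected statement, Theorem~\ref{thm:main}. The rest of Section~\ref{sec:effect} is not needed for that proof. It examines the omitted values when the population is finite, and gives the counterexample. Section~\ref{sec:end} records what is left unproved.

\section{The question of interest}\label{sec:question}

Throughout, $t_1,t_2,\ldots$ are complex numbers, not all zero, with $|t_k|\le B$. Put
\[
a(z)=-\frac1z+\sum_{k\ge1}t_kz^k,\qquad a_m(z)=-\frac1z+\sum_{k=1}^{m-1}t_kz^k,
\]
where $m$ is always large enough that $a_m\ne-1/z$. Let $R\in[1,\infty]$ be the radius of convergence. The \textsl{roots} of $a=\lambda$ are the zeros in $|z|<R$, counted with multiplicity, of
\[
f_\lambda(z)=z\,(\lambda-a(z))=1+\lambda z-\sum_{k\ge1}t_kz^{k+1}.
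\]
The roots of $a_m=\lambda$ are all the zeros of the polynomial $z(\lambda-a_m(z))$.

The \textsl{Schmidt--Spitzer set} $\Lambda_m$ consists of those $\lambda$ for which the two smallest roots of $a_m=\lambda$ have equal modulus. Say that a circle $|z|=s$ \textsl{isolates a root} if no root lies on it and exactly one lies inside. Then $\lambda\in\Lambda_m$ exactly when no such circle isolates a root of $a_m=\lambda$. Accordingly, define
\begin{align*}
\Lambda&=\{\lambda:\text{no circle $|z|=s<R$ isolates a root of $a=\lambda$}\},\\
K&=\{\lambda:\text{$a=\lambda$ has no root}\}\subseteq\Lambda .
\end{align*}
The set $K$ of omitted values is closed, since $a$ is an open map.

For $t_k\in P$, the assertion in~\cite{CLPR} has three parts: the sets $\Lambda_m$ have a Hausdorff limit, the limit lies inside the curve $a(e^{i\theta}/r)$ for every $r>1$, and it consists of piecewise analytic arcs. As usual in Toeplitz theory, a point is \textsl{inside} a closed curve if it lies on the curve or has nonzero winding number. By an \textsl{analytic arc} we mean the image of a compact interval under a nonconstant real-analytic map.

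\section{The Effect of Truncation}\label{sec:effect}

\subsection{The smallest root}\label{sec:root}

We use Rouch\'e's theorem in the following form.
\begin{itemize}
\item[(R)] Suppose that $a=\lambda_0$ has no root on the circle $|z|=s<R$ and $p$ roots inside it. Then the same holds for $a=\lambda$ and $a_m=\lambda$, for all $\lambda$ in some disk about $\lambda_0$ and all $m$ beyond some $m_0$.
\end{itemize}
In particular $\Lambda$ is closed, and likewise each $\Lambda_m$. On $|z|=1/2$ we have $|a|,|a_m|\le B+2$. Comparison with $\lambda z$ shows that this circle isolates a root when $|\lambda|>B+2$. So all our sets are compact subsets of $|\lambda|\le B+2$.

Outside $\Lambda_m$, the smallest root $z_m(\lambda)$ of $a_m=\lambda$ is unique and simple, hence holomorphic in $\lambda$. If $t_d$ is the last nonzero coefficient of $a_m$, the product of the roots gives
\begin{equation}\label{eq:vieta}
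|z_m(\lambda)|\le|t_d|^{-1/(d+1)}.
\end{equation}
Since $z_m$ is not constant, Liouville's theorem shows that $\Lambda_m$ is not empty.

Finally, the symbol has no rotational symmetry:
\begin{equation}\label{eq:rot}
\text{if $|c|=1$ and $a(cw)=a(w)$ on a nonempty open set, then $c=1$.}
\end{equation}
Indeed, the identity extends to $0<|w|<R$, and we can compare the coefficients of $1/w$.

Two lemmas carry the convergence proof.

\begin{lemma}\label{lem:limit}
Suppose that an open disk $U$ misses $\Lambda_m$ for infinitely many $m$, and that these $z_m$ are uniformly bounded on $U$. Then a subsequence converges to a holomorphic function $\zeta$ on $U$. For $\lambda\in U$, no root of $a=\lambda$ has modulus less than $|\zeta(\lambda)|$, and $\zeta(\lambda)$ is a root if $|\zeta(\lambda)|<R$.
\end{lemma}

\begin{proof}
Montel's theorem gives the subsequence. The polynomials $z(\lambda-a_m(z))$ converge to $f_\lambda\not\equiv0$, locally uniformly in $|z|<R$. They vanish at $z_m(\lambda)$ and nowhere in $|z|<|z_m(\lambda)|$. Both assertions about roots follow from Hurwitz's theorem.
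\end{proof}

\begin{lemma}\label{lem:tie}
Suppose that $\zeta$ is holomorphic on an open disk $U$, and that $\zeta(\lambda)$ is a root of least modulus of $a=\lambda$ for every $\lambda\in U$. Then $U$ misses $\Lambda$.
\end{lemma}

\begin{proof}
Fix $\lambda_0\in U$. Differentiating $a(\zeta(\lambda))=\lambda$ shows that the root $\zeta(\lambda_0)$ is simple. Let $w_0$ be any root of $a=\lambda_0$ of least modulus. Each $w$ near $w_0$ is a root for the value $a(w)\in U$, so
\[
\left|\frac{\zeta(a(w))}{w}\right|\le1,\qquad\text{with equality at }w=w_0.
\]
By the maximum principle, $\zeta(a(w))=cw$ for a constant $c$ of modulus one. Applying $a$ gives $a(w)=a(cw)$, so $c=1$ by~\eqref{eq:rot}. Thus $w_0=\zeta(\lambda_0)$, and the smallest root is unique.
\end{proof}

\subsection{Convergence and arcs}\label{sec:main}

\begin{theorem}\label{thm:main}
For every nonzero bounded sequence $(t_k)$:
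\begin{enumerate}
\item[(a)] $\Lambda_m\cup K\to\Lambda$ in the Hausdorff metric;
\item[(b)] $\Lambda$ lies inside the curve $a(e^{i\theta}/r)$ for every $r>1$;
\item[(c)] near each point of $\Lambda\setminus K$, the set $\Lambda$ is a finite, nonempty union of analytic arcs issuing from that point.
\end{enumerate}
In particular, if $K$ is empty, then $\Lambda_m$ converges to a finite union of analytic arcs lying inside all these curves.
\end{theorem}

\begin{proof}
(a) The sets $\Lambda_m\cup K$ are nonempty and all our sets lie in a fixed disk. By compactness it is enough to check two things.
\begin{itemize}
\item[(H1)] Each point outside $\Lambda$ has a neighbourhood that misses $\Lambda_m$ for all large $m$.
\item[(H2)] Each open disk centred at a point of $\Lambda\setminus K$ meets $\Lambda_m$ for all large $m$.
\end{itemize}
The first is (R) with $p=1$. For the second, suppose that a disk $U$ centred at $\lambda_0\notin K$ misses infinitely many $\Lambda_m$. Since $a=\lambda_0$ has a root, (R) applies to some circle $|z|=s<R$ with $p\ge1$. After shrinking $U$ and discarding finitely many $m$, we therefore have $|z_m|<s$ on $U$. Lemmas~\ref{lem:limit} and~\ref{lem:tie} give $\lambda_0\notin\Lambda$.

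(b) If $\lambda$ is not on the curve, its winding number is the number of roots in $|z|<1/r$, less one for the pole. If this is zero, then $|z|=1/r$ isolates a root and $\lambda\notin\Lambda$.

(c) Let $\lambda_0\in\Lambda\setminus K$ have $p\ge2$ roots of least modulus. Near a root of multiplicity $n$, the function $a-\lambda_0$ is the $n$th power of a conformal map. So if we put $\lambda=\lambda_0+\tau^{p!}$, these roots continue as nonconstant holomorphic functions $w_1(\tau),\ldots,w_p(\tau)$ near $\tau=0$, distinct for $\tau\ne0$. By (R), all other roots stay larger in modulus.

For $i\ne j$, the harmonic function $u_{ij}=\log|w_i/w_j|$ vanishes at $0$. It does not vanish identically, since $w_i=cw_j$ with $|c|=1$ would force $c=1$ by~\eqref{eq:rot}. Its zero set near $0$ is therefore a finite union of analytic arcs from $0$. Every small $\tau$ with $\lambda\in\Lambda$ lies on one of these arcs.

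Along any such arc each $u_{kl}$ is real-analytic, so it has constant sign, possibly zero, for small $\tau\ne0$. These signs decide whether $\lambda\in\Lambda$. Hence each arc, once shortened, either maps into $\Lambda$ or does so only at $\tau=0$. At least one arc is of the first kind. Otherwise, by connectedness, one root, say $w_1$, would be the smallest throughout a punctured disk, and $u_{12}$ would have a local maximum at $0$.

The last assertion follows from the compactness of $\Lambda$.
\end{proof}

\begin{remark}
The argument in~\cite{CLPR} follows the zeros of $a_m(z)-a_m(ze^{i\theta})$, one angle at a time. To obtain Hausdorff convergence that way, one must also control the dependence on $\theta$, including $\theta\to0$, and show that an approximating pair of roots is still the smallest pair. Lemma~\ref{lem:tie} removes both tasks. That argument also cannot see smallest roots that tend to the circle of convergence, and these are the source of the counterexample below.
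\end{remark}

\begin{remark}
In the example $t_k=1$ worked out in~\cite{CLPR}, the set $K$ is empty. With $w=1/z$, the equation $a=\lambda$ becomes $w^2-(1-\lambda)w-(1+\lambda)=0$, whose solutions satisfy $(1-w_1)(1-w_2)=-1$. The two factors are nonzero and cannot both have positive real part, so some $|w_j|>1$.
\end{remark}

\subsection{Omitted values, and a limit containing a disk}

We next show that the curves themselves can fill out $K$.

\begin{theorem}\label{thm:fill}
Suppose that the $t_k$ lie in a finite set. If $K$ has no interior point, or if $(t_k)$ is eventually periodic, then $\Lambda_m\to\Lambda$ in the Hausdorff metric.
\end{theorem}

\begin{proof}
If $(t_k)$ is eventually zero, then $K$ is empty and Theorem~\ref{thm:main} applies. Otherwise $R=1$. Given (H1) and (H2), we need only rule out an open disk $U$, centred at some $\mu\in K$, that misses infinitely many $\Lambda_m$.

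Suppose there is one. The bound~\eqref{eq:vieta} tends to $1$, so Lemma~\ref{lem:limit} gives a subsequence $z_m\to\zeta$ with $|\zeta|\le1$. Since $\mu\in K$, we have $|\zeta(\mu)|=1$. Hence $\zeta$ is a constant of modulus one, and $U\subseteq K$ by the same lemma. This settles the case where $K$ has no interior.

Now let $(t_k)$ have eventual period $q$. Restricting to large $m$ in one residue class modulo $q$, we have
\[
a(z)-a_m(z)=z^mT(z),\qquad T(z)=\frac{S(z)}{1-z^q},
\]
where $S\ne0$ is a polynomial of degree less than $q$ that does not depend on $m$. Thus $a$ is rational. Its finite nonzero poles are those of $T$, and they are simple and lie on the unit circle. Since $U$ is open, $a$ omits $U$ on the closed unit disk. So for $\lambda\in U$ the functions $1/(a-\lambda)$ and $\varphi_\lambda=T/(a-\lambda)$ are holomorphic near that closed disk, and
\begin{equation}\label{eq:phi}
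\frac{a_m-\lambda}{a-\lambda}=1-z^m\varphi_\lambda .
\end{equation}

We claim that, for every $\lambda\in U$, the maximum of $|\varphi_\lambda|$ on the unit circle is attained at $\zeta$. Let $|\omega|=1$, with $\omega$ neither a zero nor a pole of $T$, and pass to a further subsequence along which $\omega^m\to\eta$. At $z=\omega e^{u/m}$, the right side of~\eqref{eq:phi} tends to $1-\eta e^u\varphi_\lambda(\omega)$, locally uniformly in $u\in\mathbb C$. By Hurwitz's theorem, $a_m=\lambda$ has roots $z$ with $|z|^{-m}\to|\varphi_\lambda(\omega)|$. For the smallest root, \eqref{eq:phi} gives
\[
|z_m|^{-m}=|\varphi_\lambda(z_m)|\to|\varphi_\lambda(\zeta)|.
\]
Therefore $|\varphi_\lambda(\omega)|\le|\varphi_\lambda(\zeta)|$, and the claim follows by continuity.

It remains to see that one point cannot be a maximum for all $\lambda\in U$. Put $T^*(z)=\overline{T(1/\bar z)}$. As $T(\infty)=0$, this function has the same simple poles as $T$ and no others, and $TT^*=|T|^2$ on the unit circle. So
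\[
\psi_\lambda=\frac{TT^*}{(a-\lambda)^2}\not\equiv0
\]
is holomorphic near the closed unit disk, vanishes at $0$, and has its largest modulus on that disk at $\zeta$. It follows that
\begin{equation}\label{eq:jack}
L(\lambda):=\frac{\zeta\,\psi_\lambda'(\zeta)}{\psi_\lambda(\zeta)}\quad\text{is real and at least }1 .
\end{equation}
This is Jack's lemma~\cite{Jack}: the tangential derivative of $\log|\psi_\lambda|$ vanishes at $\zeta$, and Schwarz's lemma gives $|\psi_\lambda(s\zeta)|\le s|\psi_\lambda(\zeta)|$ for $0<s<1$.

With $b=1/(a-\mu)$ we have $\psi_\lambda=\psi_\mu/(1-(\lambda-\mu)b)^2$, and so
\[
L(\lambda)=L(\mu)+\frac{2(\lambda-\mu)\,\zeta\, b'(\zeta)}{1-(\lambda-\mu)\,b(\zeta)} .
\]
A real-valued holomorphic function is constant, so $b'(\zeta)=0$. Then $\zeta$ is not a pole of $a$, because those poles are simple zeros of $b$. Since $\psi_\mu=TT^*b^2$, we obtain $L(\mu)=\zeta\,(TT^*)'(\zeta)/(TT^*)(\zeta)$. This has real part zero, because $TT^*$ is real on the unit circle. That contradicts~\eqref{eq:jack}.
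\end{proof}

\begin{corollary}\label{cor:disk}
If $t_k=-1$ for all $k$, then $\Lambda_m$ converges to a set containing the disk $|\lambda-1|\le1/2$. The limit is therefore not a finite or countable union of analytic arcs.
\end{corollary}

\begin{proof}
Here $R=1$ and
\[
a(z)=-\frac1z-\frac{z}{1-z}=1-\frac1{z(1-z)} .
\]
Since $|z(1-z)|<2$ for $|z|<1$, the stated disk lies in $K\subseteq\Lambda$. Theorem~\ref{thm:fill} gives $\Lambda_m\to\Lambda$. Analytic arcs have area zero.
\end{proof}

\subsection{Integer and other finite populations}

Theorem~\ref{thm:fill} covers all but countably many sequences, and for the usual populations it covers them all.

\begin{theorem}\label{thm:pop}
Let $P$ be finite. Then $\Lambda_m\to\Lambda$ for all but at most countably many sequences in $P$. If $P$ lies in the ring of integers of an imaginary quadratic field, then $\Lambda_m\to\Lambda$ for every nonzero sequence in $P$. This includes finite subsets of $\mathbb Z$, $\mathbb Z[i]$ and $\mathbb Z[e^{2\pi i/3}]$.
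\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fill}, we need only consider sequences for which $K$ has an interior point $\mu$, and we may take $\mu\in\mathbb Q(i)$. Write $f=f_\mu$. In the unit disk $f$ has no zeros, and $|f(z)|\ge\varepsilon|z|$ for some $\varepsilon>0$. So $h=1/f=\sum h_kz^k$ is bounded there, and $(h_k)\in\ell^2$.

Suppose that two such sequences $t$ and $\tilde t$ share the same $\mu$ and first differ at index $k$. Then
\[
h-\tilde h=h\tilde h\,(\tilde f-f)=(t_k-\tilde t_k)z^{k+1}+\cdots,
\]
so the $\ell^2$ distance between $h$ and $\tilde h$ is at least the smallest gap in $P$. Since $\ell^2$ is separable, each $\mu$ accounts for at most countably many sequences. This proves the first assertion.

For the second we show that $(t_k)$ is eventually periodic, following the method of~\cite{Salem45,Cantor}. We have
\[
f(x)f(y)\sum_{i,j\ge0}h_{i+j}x^iy^j=\frac{xf(y)-yf(x)}{x-y}=1+\sum_{i,j\ge1}t_{i+j-1}x^iy^j,
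\]
because the first sum equals $(xh(x)-yh(y))/(x-y)$. Multiplication by $f(x)f(y)$ multiplies the matrix of coefficients by a unit lower triangular matrix on the left and by its transpose on the right. It therefore preserves leading principal minors. By Hadamard's inequality,
\[
\bigl|\det(t_{i+j-1})_{i,j=1}^n\bigr|=\bigl|\det(h_{i+j})_{i,j=0}^n\bigr|\le\prod_{i=0}^n\Bigl(\sum_{k\ge i}|h_k|^2\Bigr)^{1/2}\longrightarrow0 .
\]
Nonzero elements of the ring have modulus at least $1$, so the determinants on the left vanish for all large $n$. Kronecker's theorem~\cite[Ch.~I]{Salem63} says that this happens exactly when $\sum t_kz^k$ is rational. Hence, from some point on, $t_k$ is a fixed function of a fixed number of preceding terms. Since $P$ is finite, some block of that length repeats, and the sequence is eventually periodic. Theorem~\ref{thm:fill} now applies.
\end{proof}

\section{Concluding remarks}\label{sec:end}

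The statement in~\cite{CLPR} holds in full whenever the symbol omits no value, by Theorem~\ref{thm:main}. In general its description of the limit must be changed to include $K$, and Corollary~\ref{cor:disk} shows that this change is necessary.

We have not proved that $\Lambda_m$ always converges without $K$ adjoined. For an infinite bounded population we claim only Theorem~\ref{thm:main}. For a finite population, the one case left is a sequence that is not eventually periodic and whose symbol omits a disk. There are at most countably many of these in each population, and none in the integer populations of Theorem~\ref{thm:pop}. We do not know whether any exists, for instance when $P$ consists of the fifth roots of unity.

\end{document}
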